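# Manifold learning of rotating shapes in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Singer prove the convergence of graph Laplacians built from a metric whose square matches the squared geodesic distance to fourth order. They ask when the squared Wasserstein-2 distance is regular enough for this. We determine how far their approach extends for a rigidly rotating shape. In the plane, the fourth-order condition holds exactly when the squared gradient of the shape's torsion function lies in $H^1$. It fails for every nonconvex polygon: if the largest angle is $\omega$, the true order is $4\omega/(2\omega-\pi)$. The best order valid for all Lipschitz shapes is $8/3$ in the plane and $5/2$ in every higher dimension. These exponents give matching upper and lower bounds for the bias and the sampling error of the graph Laplacian.

*Keywords:* manifold learning, graph Laplacian, Wasserstein space, torsion function, Lipschitz domain.

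## 1. Introduction

Suppose that every data point is the same rigid shape in an unknown orientation, and that data points are compared by the Wasserstein-2 distance $W_2$. The data then lie on a manifold $\mathcal M$ inside a metric space, which is the setting of Xu and Singer [25]. They consider a metric $d$ and a Riemannian metric $g$ on $\mathcal M$, with geodesic distance $d_g$, under two assumptions:

- **(A1)** $d=d_g+o(d_g)$ uniformly as $d_g\to0$.
- **(A2)** $d_g^2-d^2\le Kd_g^4$ near the diagonal, for some $K$.

The graph Laplacian with bandwidth $\varepsilon$ then converges pointwise to the Laplace–Beltrami operator $\Delta_g$, with bias $O(\varepsilon^{1/2})$. Xu and Singer derive (A1) and (A2) from the differentiability of $d^2$, and they leave open when $W_2^2$ has this regularity.

Their motivating example is a disc whose center moves on the unit circle. For a rotation by an angle $t$, it gives
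$$W_2^2=4\sin^2(t/2)=t^2-t^4/12+\cdots.$$
Now replace the disc by the letter L. We will see that $W_2^2=c\,t^2-\Theta(|t|^3)$. The motion is as smooth as before, but a reentrant corner destroys (A2). For a sharper notch, the $O(\varepsilon^{1/2})$ bound on the bias fails as well.

Our first contribution is a characterization of (A2) for rotating planar shapes, with a formula for the fourth-order coefficient (Theorem 3.2). Every convex shape satisfies (A2). A shape with $C^{1,\alpha}$ boundary does so exactly when its boundary is a Weil–Petersson curve, and a polygon does so exactly when it is convex.

Our second contribution is the optimal exponent $\gamma$ in the estimate $|d_g^2-d^2|\le Kd_g^\gamma$ that replaces (A2) (Theorems 3.1, 4.1 and 4.2). It governs the graph Laplacian on $n$ samples as follows (Theorem 5.1).

| Shapes | $\gamma$ | Bias | Error at the best bandwidth |
|---|---|---|---|
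| Planar and convex | $4$ | $O(\varepsilon)$ | $O(n^{-2/7})$ |
| Any polygon with largest angle $\omega>\pi$ | $\frac{4\omega}{2\omega-\pi}$ | $\varepsilon^{\pi/(2\omega-\pi)}$ | $n^{-2\pi/(6\omega+\pi)}$ |
| Lipschitz in $\mathbb R^2$ | $8/3$ | $\varepsilon^{1/3}$ | $n^{-2/13}$ |
| Lipschitz in $\mathbb R^3$, under $SO(3)$ | $5/2$ | $\varepsilon^{1/4}$ | $n^{-1/12}$ |

The second row gives exact orders. In the last two rows, every shape does at least this well, and no better exponent holds for all shapes.

Section 2 collects background. Section 3 compares $W_2$ with the geodesic distance, Section 4 contains the examples, and Section 5 treats the graph Laplacian.

### 1.1. Notation and assumptions

A *shape* is a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, $N\ge2$, with connected boundary. We write $\mu$ for its uniform probability measure and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$.

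Let $G\subset SO(N)$ be a closed connected subgroup of dimension $m\ge1$, with Lie algebra $\mathfrak g$. We assume that $\Gamma=\{Q\in G:Q\Omega=\Omega\}$ is finite, and set
$$\mathcal M=G/\Gamma,\qquad d(P,Q)=W_2(P_\#\mu,Q_\#\mu).$$
In the plane, $G=SO(2)$ is generated by $J(x_1,x_2)=(-x_2,x_1)$, and only discs centered at the origin are excluded.

Matrices carry the operator norm, and $\Delta_g$ is nonnegative. We write $\mathsf M$ for the Hardy–Littlewood maximal operator, applied to functions extended by zero outside $\Omega$. The constants $c,C>0$ may depend on $\Omega$ and $G$.

## 2. Background

### 2.1. The velocity of a rotating shape

For $A\in\mathfrak g$, let $u_A\in H^1(\Omega)$ be the mean-zero solution of
$$\int\nabla u_A\cdot\nabla\zeta\,d\mu=\int Ax\cdot\nabla\zeta\,d\mu\qquad\text{for all }\zeta\in H^1(\Omega).\tag{1}$$
Thus $u_A$ is harmonic, and its Neumann data are the normal component of $Ax$. The field $\nabla u_A$ is the Wasserstein tangent vector of the rotation $e^{tA}$. Define
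$$g(A,A)=\int|\nabla u_A|^2d\mu,\qquad D(A)=g(A,A)-W_2^2(\mu,e^A_\#\mu).$$
The *defect* $D$ is even, because $W_2$ is symmetric and rotation invariant. We study two properties of it:

- **$(U_\gamma)$** $D(A)\le C|A|^\gamma$ whenever $|A|\le1$.
- **$(L_\gamma)$** $D(tA)\ge ct^\gamma$ for all small $t>0$, uniformly for $A$ in a nonempty open subset of the unit sphere of $\mathfrak g$.

We usually drop the subscript $A$, and we put
$$b=\nabla u-Ax,\qquad q=\tfrac12\left(|b|^2-|Ax|^2\right).$$
Since $A$ is skew-symmetric,
$$\nabla q=(\nabla^2u+A)b+A^2x=(\nabla^2u)\,b+A\nabla u.\tag{2}$$

### 2.2. Results used without proof

**(F1)** *Superposition principle* [1, Theorem 8.2.1]. Let $b\in L^2(\mu;\mathbb R^N)$ satisfy $\int b\cdot\nabla\zeta\,d\mu=0$ for all $\zeta\in C_c^\infty(\mathbb R^N)$. Then there is a random absolutely continuous path $(Y_s)_{0\le s\le1}$ with $Y_s\sim\mu$ for every $s$ and $\dot Y_s=b(Y_s)$ for a.e. $s$.

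**(F2)** *Lipschitz domains are uniform* (see [13]). Any $x,y\in\Omega$ are joined by a unit-speed curve $\beta\colon[0,L]\to\Omega$ with $L\le C|x-y|$ and $\delta(\beta(s))\ge c\min(s,L-s)$. By the mean value property, every harmonic vector field $f$ therefore satisfies
$$|f(\beta(s))|\le Cs^{-N}\int_{\Omega\cap B(x,2s)}|f|\qquad(0<s\le L/2).\tag{3}$$

**(F3)** [12, 23]. For the solution of the Neumann problem with $L^2(\partial\Omega)$ data, the nontangential maximal function of the gradient lies in $L^2(\partial\Omega)$. Integrating along segments transversal to the boundary gives $\int|\nabla u_A|^2\delta^{-\sigma}d\mu<\infty$ for all $\sigma<1$.

**(F4)** [4, 17, 5]. The orthogonal projection onto gradient fields is bounded on $L^p(\Omega)$ for some $p>4$ if $N=2$, and for some $p>3$ if $N\ge3$. Hence $\nabla u_A\in L^p$.

**(F5)** [18]. The operator $\mathsf M$ is bounded on $L^p$ for $p>1$, with or without an $A_1$ weight. For $0\le\sigma<1$, the function $\delta^{-\sigma}$ is an $A_1$ weight, since $|\{\delta<s\}\cap B(x,r)|\le Csr^{N-1}$ for $s\le r$.

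**(F6)** [9]. If $w\in H^1(\Omega)$, there is $k\in L^2(\Omega)$ such that $|w(x)-w(y)|\le|x-y|(k(x)+k(y))$ for all $x,y$ outside a null set.

### 2.3. Related work

The works closest to ours are [25] and [11]. The Wasserstein examples in [25] are translations, dilations, Gaussians and measures on the line. Hamm et al. [11] prove $d_g-W_2=O(W_2^2)$, which corresponds to $\gamma=3$, assuming among other things that the gradient velocity fields are bounded in $C^1$. Oliver et al. [19] obtain variational convergence of graph energies under similar assumptions. Our velocity fields can be unbounded, and Theorem 4.1 shows that the estimate of [11] can then fail.

Xu [24] extends the fourth-order estimate to smooth symmetric divergences, with the Sinkhorn divergence at fixed regularization as the main example. Greengard et al. [7] bound the linearization error of $W_2$ for smooth positive densities. Hamm and Korzeniowski [10] bound the distance between rotated measures in terms of covariances. The singular sets of optimal maps onto nonconvex polygons are studied in [3, 16]; our proofs need no regularity of optimal maps.

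Several ingredients are classical. Problem (1) describes potential flow in a rotating container, and its planar reduction to the torsion problem is standard [14]. The link between potential flow and the Wasserstein geometry of shapes is developed in [15]. Acceleration in Wasserstein space is treated in [6], and corner singularities in [8]. In Euclidean space, the bias $O(\varepsilon)$ and the rate $n^{-2/(m+6)}$ are given by Singer [21]. We are not aware of earlier versions of Theorems 3.1, 3.2, 4.1 or 4.2.

## 3. Approximation of the geodesic distance

### 3.1. A coupling by particle paths

Fix $A$ with $|A|=1$, and let $0<t\le1$. By (1), we can apply (F1) to $b$, extended by zero. Put
$$Z_s=e^{sA}Y_s,\qquad V_s=e^{sA}\nabla u(Y_s).$$
Then $Z_s\sim e^{sA}_\#\mu$, $\dot Z_s=V_s$ a.e., and $\mathbb E|V_s|^2=g(A,A)$. Expanding the square shows that
$$F(t):=\frac12\int_0^t\!\!\int_0^t\mathbb E|V_s-V_{s'}|^2\,ds\,ds'=t^2g(A,A)-\mathbb E|Z_t-Z_0|^2.\tag{4}$$
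While $Y_s$ stays in $\Omega$, it is smooth, and (2) gives
$$\dot V_s=e^{sA}\nabla q(Y_s).\tag{5}$$

To measure how far the coupling $(Z_0,Z_t)$ is from optimal, define
$$R_\varphi(x,y)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x),\qquad S_t(x,y)=\left(2t|R_u(x,y)|-\tfrac14|x-y|^2\right)_+.$$

**Lemma 3.1.** *There is a random variable $X\sim\mu$ such that, for every $\zeta\in C_c^\infty(\mathbb R^N)$ with $4t^2\|\nabla^2\zeta\|_\infty\le1$,*
$$F(t)\le D(tA)\le F(t)+2\,\mathbb E\left|Z_t-Z_0-tV_0-t^2\nabla\zeta(Y_0)\right|^2+\mathbb E\,S_t(Y_0,X).$$

*Proof.* The first inequality follows from (4), since $(Z_0,Z_t)$ couples $\mu$ and $e^{tA}_\#\mu$.

For the second, enlarge the probability space and choose $X\sim\mu$ so that $(X,Z_t)$ is an optimal coupling. Let $\varphi=u+t\zeta$ and $\Xi=Z_t-Z_0-t\nabla\varphi(Y_0)$. Since $Z_0=Y_0$,
$$|Z_t-X|^2=|Z_t-Z_0|^2+|X-Y_0|^2-2\,\Xi\cdot(X-Y_0)+2tR_\varphi(Y_0,X)-2t\big(\varphi(X)-\varphi(Y_0)\big).$$
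The last term has mean zero. Moreover,
$$2\,\Xi\cdot(X-Y_0)\le2|\Xi|^2+\tfrac12|X-Y_0|^2,\qquad 2t|R_\varphi(Y_0,X)|\le S_t(Y_0,X)+\tfrac12|X-Y_0|^2.$$
Take expectations and use (4). ∎

**Lemma 3.2.** *The form $g$ defines a $G$-invariant Riemannian metric on $\mathcal M$, and*
$$d_g^2(Q,Qe^A)-d^2(Q,Qe^A)=D(A)+O(|A|^4).$$

*Proof.* Lemma 3.1 gives $D(A)\ge0$ for $|A|\le1$. If $g(A,A)=0$, it follows that $e^{tA}\in\Gamma$ for small $t$, so $A=0$. Hence $g$ extends to a left-invariant metric on $G$. It descends to $\mathcal M$ because $u_{QAQ^{-1}}=u_A\circ Q^{-1}$ for $Q\in\Gamma$.

Near $0$, the function $A\mapsto d_g^2(I,e^A)$ is smooth, and it is even by left invariance. It therefore equals $g(A,A)+O(|A|^4)$. ∎

For $2<\gamma\le4$, property $(U_\gamma)$ is thus equivalent to $|d_g^2-d^2|\le Kd_g^\gamma$, which implies (A1). Likewise, (A2) is equivalent to $(U_4)$. Since (A1) determines $g$, a failure of (A2) cannot be repaired by choosing another Riemannian metric.

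### 3.2. Exponents valid for every shape

**Theorem 3.1.** *Every shape satisfies $(U_\gamma)$ for some $\gamma>8/3$ if $N=2$, and for some $\gamma>5/2$ if $N\ge3$. Neither constant can be increased.*

Sharpness is proved in Section 4. For the upper bound, call a pair of Borel functions $h\ge1\ge\ell>0$ on $\Omega$ a *gauge* if the following hold.

1. $|u(x)-u(y)|\le|x-y|(h(x)+h(y))$ for all $x,y\in\Omega$.
2. For each $x\in\Omega$, the set $\Omega\cap B(x,\ell(x))$ is convex. On it, $|\nabla u|\le h(x)$, $|b|\le h(x)$ and $|\nabla^2u|\le h(x)/\ell(x)$.

**Lemma 3.3.** *For any gauge,*
$$D(tA)\le Ct^2\int h^2\min(1,th/\ell)^2\,d\mu.\tag{6}$$
*Moreover, $S_t(x,y)=0$ unless $x$ or $y$ lies in $\Omega_t=\{24th\ge\ell\}$.*

*Proof.* Given $x,y\in\Omega$, let $z$ be whichever of the two has the larger value of $h$. Then $|R_u(x,y)|\le3h(z)|x-y|$. Consequently $S_t(x,y)\le36t^2h(z)^2$, and $S_t(x,y)>0$ forces $|x-y|<24th(z)$.

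Suppose that $S_t(x,y)>0$ and $z\notin\Omega_t$. Then both points lie in $\Omega\cap B(z,\ell(z))$, and Taylor's theorem gives $2t|R_u(x,y)|\le|x-y|^2/24$, a contradiction. Thus
$$S_t(x,y)\le36t^2h(z)^2\,\mathbf 1_{\Omega_t}(z).$$
As $Y_0$ and $X$ both have law $\mu$, the term $\mathbb E\,S_t(Y_0,X)$ is bounded by the right side of (6).

Next take $x=Y_s$ and $y=Y_{s'}$ with $s,s'\in[0,t]$. We always have $|\nabla u(x)-\nabla u(y)|\le2h(z)$. If $th(z)<\ell(z)$, the path cannot leave $B(z,\ell(z))$ during $[0,t]$, because its speed there is at most $h(z)$. In that case $|x-y|\le th(z)$, so $|\nabla u(x)-\nabla u(y)|\le th(z)^2/\ell(z)$. In both cases,
$$|V_s-V_{s'}|\le|\nabla u(x)-\nabla u(y)|+th(z)\le3h(z)\min\big(1,th(z)/\ell(z)\big).$$
Now apply Lemma 3.1 with $\zeta=0$. Its first two terms total at most $\frac52t^2\sup_{s,s'\le t}\mathbb E|V_s-V_{s'}|^2$, which gives (6). ∎

*Proof of the upper bound in Theorem 3.1.* For $C$ large, the pair
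$$h=C\left(1+\mathsf M|\nabla u|\right),\qquad\ell=\min(1,\delta/2)\tag{7}$$
is a gauge. Condition 1 follows by integrating $\nabla u$ along the curve in (F2) and using (3) from each end. Condition 2 follows from interior estimates for harmonic functions.

By (F3)–(F5), the integrals $\int h^p\,d\mu$ and $\int h^2\ell^{-\sigma}d\mu$ are finite for $0\le\sigma<1$. They are bounded uniformly over $|A|=1$, since $u_A$ is linear in $A$. Let $0<a<\sigma<1$ and $P=2+a\sigma/(\sigma-a)$. By (6) and Hölder's inequality,
$$D(tA)\le Ct^{2+a}\int h^{2+a}\ell^{-a}d\mu\le Ct^{2+a}\left(\int h^2\ell^{-\sigma}d\mu\right)^{a/\sigma}\left(\int h^Pd\mu\right)^{1-a/\sigma}.$$
At $\sigma=1$, we have $P=4$ for $a=2/3$ and $P=3$ for $a=1/2$. The inequalities in (F4) are strict. We can therefore keep $P\le p$ while taking $\sigma<1$ and $a>2/3$ (if $N=2$) or $a>1/2$ (if $N\ge3$). ∎

### 3.3. The fourth-order term in the plane

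Let $N=2$ and $A=J$. The *torsion function* $\psi\in H_0^1(\Omega)$ solves $-\Delta\psi=2$. It is positive in $\Omega$ and vanishes continuously on $\partial\Omega$.

The field $J(x+\nabla\psi)$ is curl-free, so it is a gradient on the simply connected domain $\Omega$. The field $J\nabla\psi$ is orthogonal to all gradients. Hence
$$\nabla u=J(x+\nabla\psi),\qquad b=J\nabla\psi,\qquad q=\tfrac12\left(|\nabla\psi|^2-|x|^2\right),\qquad g(J,J)=-2\int q\,d\mu.\tag{8}$$

**Theorem 3.2.** *For every planar shape,*
$$\lim_{t\to0}\frac{D(tJ)}{t^4}=\frac1{12}\int|\nabla q|^2d\mu\in[0,\infty].$$
*In particular, (A2) holds if and only if $|\nabla\psi|^2\in H^1(\Omega)$.*

For a disc centered at $(1,0)$, we get $q=\frac12-x_1$. This recovers the coefficient $1/12$ from the introduction.

*Proof.* **1. Lower bound.** By (8), $\psi$ is constant along $Y_s$. Almost every path therefore stays in a compact subset of $\Omega$, and (5) holds on $[0,1]$. In particular, $(V_{ts}-V_{ts'})/t\to(s-s')\nabla q(Y_0)$ almost surely. Since $\frac12\int_0^1\int_0^1(s-s')^2\,ds\,ds'=\frac1{12}$, Fatou's lemma and Lemma 3.1 give the lower bound. From now on, assume that $\nabla q\in L^2$.

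**2. We show that $\mathbb E\,S_t(Y_0,X)=o(t^4)$.** The $2\times2$ matrix $\nabla^2u$ is symmetric and traceless, so $|(\nabla^2u)b|=|\nabla^2u|\,|b|$. By (2), it follows that $|b|\,|\nabla b|\in L^2$. Hence $|b|b\in H^1(\Omega)$.

For any vectors $v,w$,
$$(|v|v-|w|w)\cdot(v-w)\ge\tfrac12(|v|+|w|)|v-w|^2\ge\tfrac12|v-w|^3,$$
so $|v-w|^2\le2\big||v|v-|w|w\big|$. Applying (F6) to $|b|b$, we obtain $H_0\in L^4$ such that, outside a null set,
$$|\nabla u(x)-\nabla u(y)|\le|x-y|^{1/2}\big(H_0(x)+H_0(y)\big).$$
Put $H=H_0+\mathsf MH_0\in L^4$. With $\beta$ as in (F2),
$$R_u(x,y)=\int_0^L\big(\nabla u(\beta(s))-\nabla u(x)\big)\cdot\beta'(s)\,ds.$$
On the first half of the curve, apply (3) to $\nabla u-\nabla u(x)$. On the second half, apply it from the other end to $\nabla u-\nabla u(y)$, and add $|\nabla u(x)-\nabla u(y)|$. This gives
$$|R_u(x,y)|\le C|x-y|^{3/2}\big(H(x)+H(y)\big).$$
By Young's inequality, $S_t(x,y)\le Ct^4(H(x)^4+H(y)^4)$.

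By Lemma 3.3 with the gauge (7), $S_t(Y_0,X)$ vanishes outside an event of probability at most $2\mu(\Omega_t)$, which tends to $0$. The variables $H(Y_0)^4$ and $H(X)^4$ have a fixed integrable law, so the claim follows.

**3. Upper bound.** As $s\to0$, the variable $e^{sJ}\nabla q(Y_s)$ tends to $\nabla q(Y_0)$ almost surely. Its $L^2$ norm is constant, so it also converges in $L^2$. By (5), $V_s=V_0+s\nabla q(Y_0)+o(s)$ in $L^2$. Lemma 3.1 now yields
$$\limsup_{t\to0}\frac{D(tJ)}{t^4}\le\frac1{12}\int|\nabla q|^2d\mu+2\int\left|\tfrac12\nabla q-\nabla\zeta\right|^2d\mu$$
for every $\zeta\in C_c^\infty(\mathbb R^2)$. Such functions are dense in $H^1(\Omega)$, which completes the proof. ∎

### 3.4. Lower bounds from a boundary singularity

Suppose that $u$ behaves like $r^\lambda$ at distance $r$ from a boundary point. Within time $t$, the particles at distance about $t^{1/(2-\lambda)}$ change their velocity by a fixed proportion. The next lemma measures their contribution to (4).

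**Lemma 3.4.** *Let $\Omega$ coincide near a point $v$ with $v+\mathcal C$, where $\mathcal C$ is an open cone, and let $0<\lambda<1$. Suppose that for each $A\in\mathfrak g$,*
$$\rho^{1-\lambda}\nabla u_A(v+\rho x)\to\nabla U_A(x)\qquad(\rho\to0)$$
*as distributions on $\mathcal C$, where $U_A$ is homogeneous of degree $\lambda$. If some $U_A$ is nonzero, then $(L_\gamma)$ holds with $\gamma=(N+2)/(2-\lambda)$.*

*Proof.* The fields are harmonic, so they converge in $C^1_{\rm loc}(\mathcal C)$. By linearity, the convergence is uniform over $|A|=1$. Using (2), we get, locally uniformly,
$$\rho^{1-\lambda}b(v+\rho x)\to\nabla U_A,\qquad\rho^{3-2\lambda}\nabla q(v+\rho x)\to(\nabla^2U_A)\nabla U_A.$$
Choose a unit $A_1$ and $x_0\in\mathcal C$ with $\nabla U_{A_1}(x_0)\ne0$. By Euler's identity, at $x_0$ we have
$$x_0\cdot(\nabla^2U_{A_1})\nabla U_{A_1}=(\lambda-1)|\nabla U_{A_1}|^2\ne0.$$
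So there are a unit vector $\mathbf n$ and constants $r_1,c_1,C_1>0$ such that
$$|b|\le C_1\rho^{\lambda-1},\qquad\mathbf n\cdot e^{sA}\nabla q\ge c_1\rho^{2\lambda-3}\qquad\text{on }v+\rho B(x_0,2r_1)\subset\Omega,$$
for all small $\rho$ and $s$, and all unit $A$ near $A_1$.

Define $\rho$ by $t=r_1\rho^{2-\lambda}/C_1$. A path starting in $v+\rho B(x_0,r_1)$ stays in the doubled ball until time $t$. By (5), it satisfies $|V_s-V_{s'}|\ge c_1\rho^{2\lambda-3}|s-s'|$. Such paths have probability $c\rho^N$. Therefore
$$D(tA)\ge F(t)\ge c\,\rho^N\rho^{4\lambda-6}t^4\ge c\,\rho^{N+2}\ge c\,t^{(N+2)/(2-\lambda)}.\qquad∎$$

## 4. Examples

### 4.1. Convex shapes and Weil–Petersson curves

**Example 4.1 (Convex shapes).** Let $\Omega\subset\mathbb R^2$ be convex. Then $\psi\in H^2(\Omega)$ [8, Theorem 3.2.1.2]. Comparison with the torsion function of a strip gives $\psi\le\operatorname{diam}(\Omega)\,\delta$, so $\nabla\psi$ is bounded by interior estimates. Hence $|\nabla\psi|^2\in H^1$, and (A2) holds.

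**Example 4.2 (Shapes with $C^{1,\alpha}$ boundary).** Let $0<\alpha<1$, and let $\varphi$ map the unit disc $\mathbb D$ conformally onto $\Omega$. By the Kellogg–Warschawski theorem [20, Chapter 3], $\varphi'$ is $\alpha$-Hölder and nonzero on $\overline{\mathbb D}$.

The function $\Psi=\psi\circ\varphi$ solves $-\Delta\Psi=2|\varphi'|^2$ with zero boundary values. Hence $\Psi\in C^2(\overline{\mathbb D})$, and $\nabla\Psi\ne0$ on $\partial\mathbb D$ by Hopf's lemma. We have $|\nabla\psi|^2\circ\varphi=|\nabla\Psi|^2/|\varphi'|^2$, and the Dirichlet integral is conformally invariant. Theorem 3.2 therefore gives
$$\text{(A2)}\iff\int_{\mathbb D}|\varphi''/\varphi'|^2<\infty.$$
This is the condition for $\partial\Omega$ to be a Weil–Petersson curve [22].

The condition holds if $\alpha>1/2$, since $|\varphi''(z)|\le C(1-|z|)^{\alpha-1}$. It can fail for $\alpha=1/2$. Indeed, the series
$$\varphi'(z)=1+\tfrac14\sum_{k\ge1}2^{-k/2}z^{2^k}$$
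is $\frac12$-Hölder with real part above $1/3$, so it defines a $C^{1,1/2}$ shape. However, $\int_{\mathbb D}|\varphi''|^2=\frac\pi{16}\sum_k1=\infty$.

### 4.2. Nonconvex polygons

**Theorem 4.1.** *Let $\Omega$ be a simple polygon whose largest interior angle $\omega$ exceeds $\pi$. Then, as $t\to0$,*
$$D(tJ)\asymp|t|^\gamma,\qquad\gamma=\frac{4\omega}{2\omega-\pi}\in(8/3,4).$$

No genericity assumption is needed, because the positivity of $\psi$ forces the corner singularity to be present. Put $\lambda=\pi/\omega$, and let $r(x)$ be the distance from $x$ to the nearest vertex. The following standard estimates are proved in Appendix A.

**Lemma 4.1.** *We have $|\nabla\psi|\le Cr^{\lambda-1}$ and $|\nabla^2\psi|\le Cr^{\lambda-2}$. At a vertex of angle $\omega$, take a complex coordinate in which $\Omega$ is locally $\{0<\arg z<\omega\}$. Then $\psi=c_0\operatorname{Im}z^\lambda+O(|z|^{2\lambda})$ with $c_0>0$.*

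*Proof of Theorem 4.1.* Note that $\gamma=4/(2-\lambda)$. By (8) and Lemma 4.1, Lemma 3.4 applies with $U_J=-c_0\operatorname{Re}z^\lambda$. This gives the lower bound.

For the upper bound, take $\ell=cr$ and $h=Cr^{\lambda-1}$. If $c$ is small, $B(x,\ell(x))$ contains no vertex and meets at most one edge, so its intersection with $\Omega$ is convex. The bounds in condition 2 then follow from Lemma 4.1. Condition 1 follows from (7) and $\mathsf M(r^{\lambda-1})\le Cr^{\lambda-1}$. With $\rho=t^{1/(2-\lambda)}$, inequality (6) gives
$$D(tJ)\le Ct^2\int_0^\rho r^{2\lambda-1}dr+Ct^4\int_\rho^\infty r^{4\lambda-5}dr\le C\rho^4.\qquad∎$$

Letting $\omega\to2\pi$ proves that $8/3$ is sharp in Theorem 3.1.

**Remark 4.1.** The function $t\mapsto W_2^2(\mu,e^{tJ}_\#\mu)$ is even. By Taylor's theorem, it is therefore not $C^{k,\alpha}$ near $0$ when $k+\alpha>\gamma$. It is never $C^4$ for a nonconvex polygon, and it is not $C^3$ if $\omega\ge3\pi/2$.

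### 4.3. A pinched cone

In three dimensions, $\lambda$ can be arbitrarily small. For $\eta,\tau\in(0,1/4)$, let
$$\mathcal C=\{x\in\mathbb R^3:\ |x_2|<x_1,\ |x_3|<\tau(\eta x_1+|x_2|)\},\qquad\Omega=\mathcal C\cap B(0,1).$$
The cross-section $\Sigma=\mathcal C\cap\mathbb S^2$ is a bow tie with a narrow waist.

The cone is the epigraph of a homogeneous Lipschitz function of $(x_2,x_3)$. Hence $\Omega$ is star-shaped with respect to a small ball about $(\frac12,0,0)$, and so it is a shape. Its stabilizer in $SO(3)$ is finite, since it permutes the six corners of $\Sigma$. Let $A_0x=(-x_2,x_1,0)$.

**Theorem 4.2.** *Let $G=SO(3)$ or $G=\{e^{tA_0}\}$. For every $\gamma>5/2$, there are $\eta$ and $\tau$ for which $\Omega$ satisfies $(L_\gamma)$.*

Let $\nu$ be the normalized area measure on $\Sigma$. Let $\Phi_0=1,\Phi_1,\dots$ be an orthonormal basis of Neumann eigenfunctions on $\Sigma$, with eigenvalues $\Lambda_k=\lambda_k(\lambda_k+1)$, where $\lambda_k\ge0$. Put
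$$a_k(A)=\int_\Sigma A\theta\cdot\nabla\Phi_k(\theta)\,d\nu(\theta).$$
The rotation must excite a low eigenfunction. This is the content of the next lemma, proved in Appendix B.

**Lemma 4.2.** *For every $\Lambda_*>0$, there are $\eta,\tau$ and $k\ge1$ with $\Lambda_k<\Lambda_*$ and $a_k(A_0)\ne0$.*

*Proof of Theorem 4.2.* Apply Lemma 4.2 with $\Lambda_*<1$. Let $\lambda$ be the least $\lambda_k$ for which $a_k$ does not vanish on $\mathfrak g$. Then $0<\lambda<\Lambda_*$.

Expand $u_A(r\theta)=\sum_ku_k(r)\Phi_k(\theta)$. Testing (1) against radial functions times $\Phi_k$ gives
$$-(r^2u_k')'+\Lambda_ku_k=a_k(A)r^2,\qquad u_k'(1)=0.$$
Finite energy excludes the homogeneous solution $r^{-1-\lambda_k}$. Thus $u_0$ is constant, and for $k\ge1$ with $\Lambda_k\ne6$,
$$u_k(r)=\frac{a_k(A)}{6-\Lambda_k}\left(\frac2{\lambda_k}r^{\lambda_k}-r^2\right).$$
If $\Lambda_k=6$, then $u_k=O(r^2|\log r|)$ as $r\to0$.

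Bessel's inequality gives $\sum_{k\ge1}a_k(A)^2/\Lambda_k\le|A|^2$. The terms with $\Lambda_k\ge12$ therefore have total $L^2(\nu)$ norm $O(r^2)$. Only finitely many other terms remain. Hence $u_A(r\theta)=u_0+U_A(r\theta)+o(r^\lambda)$ in $L^2(\nu)$, where
$$U_A(r\theta)=r^\lambda\sum_{\lambda_k=\lambda}\frac{2a_k(A)}{\lambda(6-\Lambda_k)}\Phi_k(\theta).$$
By the choice of $\lambda$, some $U_A$ is nonzero. Lemma 3.4 gives $(L_{5/(2-\lambda)})$, and $5/(2-\lambda)<\gamma$ when $\Lambda_*$ is small. ∎

For $N>3$, take $\Omega\times(0,1)^{N-3}$, with $G$ acting on the first factor. This changes neither $W_2$ nor $g$. The proof of Theorem 3.1 is now complete.

## 5. Convergence rates of the graph Laplacian

Let $Q_1,\dots,Q_n$ be i.i.d. uniform on $\mathcal M$, and let $k_\varepsilon=e^{-d^2/2\varepsilon}$. Scaled so as to estimate $\Delta_g$, the graph Laplacian of [25] is
$$\widehat\Delta_{\varepsilon,n}f(Q)=\frac{2\operatorname{vol}_g(\mathcal M)}{\varepsilon(2\pi\varepsilon)^{m/2}n}\sum_{j=1}^nk_\varepsilon(Q,Q_j)\big(f(Q)-f(Q_j)\big).$$
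Fix $f\in C^4(\mathcal M)$ and $Q\in\mathcal M$, on which constants may now depend. Let $\operatorname{Bias}(\varepsilon)$ and $\operatorname{Err}(\varepsilon,n)$ be the mean and the root mean square of $\widehat\Delta_{\varepsilon,n}f(Q)-\Delta_gf(Q)$. Define the quadratic form
$$\mathcal H(A)=-\frac{d^2}{dt^2}\Big|_{t=0}f(Qe^{tA}).$$

**Theorem 5.1.**

*(a) Suppose that $(U_\gamma)$ holds with $2<\gamma\le4$. Then $\operatorname{Bias}(\varepsilon)=O(\varepsilon^{\gamma/2-1})$. For $\varepsilon=n^{-2/(2\gamma+m-2)}$,*
$$\operatorname{Err}(\varepsilon,n)=O\left(n^{-\frac{\gamma-2}{2\gamma+m-2}}\right).$$

*(b) Suppose that $(L_\gamma)$ holds with $\gamma<4$, that $\mathcal H$ is positive definite, and that $\operatorname{grad}_gf(Q)\ne0$. Then there is $\varepsilon_1>0$ such that, for all $\varepsilon\le\varepsilon_1$ and all $n$,*
$$\operatorname{Bias}(\varepsilon)\ge c\,\varepsilon^{\gamma/2-1},\qquad\operatorname{Err}(\varepsilon,n)\ge c\,n^{-\frac{\gamma-2}{2\gamma+m-2}}.$$

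The conditions on $f$ in (b) define a nonempty open set of test functions.

*Proof.* We localize as in [2, 25], using the chart $A\mapsto Qe^A$. Write $\|A\|^2=g(A,A)$. By Theorem 3.1, we can choose $r_0$ so that the chart is valid and $0\le D(A)\le\|A\|^2/2$ for $\|A\|\le r_0$. The rest of $\mathcal M$ contributes an exponentially small amount.

In the chart, $k_\varepsilon=e^{-\|A\|^2/2\varepsilon}e^{D(A)/2\varepsilon}$ is even. The volume density is $1+O(|A|^2)$, and it is also even, since Haar measure is invariant under inversion. So only the even part of $f(Q)-f(Qe^A)$ contributes, and this part is $\frac12\mathcal H(A)+O(|A|^4)$.

Left-invariant vector fields on a compact group are divergence-free, so the trace of $\mathcal H$ with respect to $g$ is $\Delta_gf(Q)$. Let $\xi$ be a centered Gaussian vector in $(\mathfrak g,g)$ with covariance $\varepsilon I$. We obtain
$$\operatorname{Bias}(\varepsilon)=\frac1\varepsilon\,\mathbb E\left[\big(e^{D(\xi)/2\varepsilon}-1\big)\mathcal H(\xi)\,\mathbf 1_{\|\xi\|<r_0}\right]+O(\varepsilon).\tag{9}$$
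On the event $\|\xi\|<r_0$,
$$0\le\frac{D(\xi)}{2\varepsilon}\le e^{D(\xi)/2\varepsilon}-1\le\frac{D(\xi)}{2\varepsilon}e^{\|\xi\|^2/4\varepsilon}.$$
Both bias bounds follow by scaling. For the lower bound, restrict the expectation to the cone of directions in $(L_\gamma)$, and use $\gamma<4$ to absorb the $O(\varepsilon)$ term.

In the chart we also have $e^{-\|A\|^2/2\varepsilon}\le k_\varepsilon\le e^{-\|A\|^2/4\varepsilon}$. Hence the second moment of $\widehat\Delta_{\varepsilon,1}f(Q)$ is $O(\varepsilon^{-1-m/2})$, and it has exactly this order if $\operatorname{grad}_gf(Q)\ne0$. Its mean is bounded. Up to constants, $\operatorname{Err}^2$ is therefore bounded above in case (a), and below in case (b), by
$$\varepsilon^{\gamma-2}+\frac1{n\varepsilon^{1+m/2}}.$$
Optimizing over $\varepsilon$ completes the proof. ∎

This establishes the table in the introduction. In particular, for smooth test functions, the $O(\varepsilon^{1/2})$ bias bound of [25, Proposition 3.1] extends to a rotating polygon exactly when no interior angle exceeds $3\pi/2$.

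The loss survives the random walk normalization and appears in the spectrum. Consider the large-sample operator
$$\mathcal L_\varepsilon f(Q)=\frac2\varepsilon\left(f(Q)-\frac{\int k_\varepsilon(Q,P)f(P)\,dV_g(P)}{\int k_\varepsilon(Q,P)\,dV_g(P)}\right).$$
For a planar shape, it is an even convolution operator on a circle. An eigenfunction of $\Delta_g$ with eigenvalue $\Lambda>0$ is thus an eigenfunction of $\mathcal L_\varepsilon$, with some eigenvalue $\Lambda_\varepsilon$.

**Proposition 5.1.** *For the polygons of Theorem 4.1, $\Lambda_\varepsilon-\Lambda\asymp\varepsilon^{\pi/(2\omega-\pi)}$. For planar convex shapes, $\Lambda_\varepsilon-\Lambda=O(\varepsilon)$.*

*Proof.* Use arc length $s$ as the coordinate, so that $D(s)=s^2-w(s)^2$, where $w(s)$ is the Wasserstein distance from the initial position. For small $s\ge0$, we have $0\le w(s)\le s$. By the triangle inequality, $w$ is then 1-Lipschitz. Hence $D=(s-w)(s+w)$ is nondecreasing.

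Let $\kappa(\xi)=\exp\big(D(\min(|\xi|,r_0))/2\varepsilon\big)$. Then $\mathbb E\kappa(\xi)\to1$, and the computation leading to (9) gives
$$\Lambda_\varepsilon-\Lambda=\Lambda\,\frac{\operatorname{Cov}(\kappa(\xi),\xi^2/\varepsilon)}{\mathbb E\kappa(\xi)}+O(\varepsilon).$$
Both upper bounds follow as before. For the lower bound, let $\xi'$ be an independent copy of $\xi$. The covariance equals
$$\frac1{2\varepsilon}\mathbb E\left[(\kappa(\xi)-\kappa(\xi'))(\xi^2-\xi'^2)\right].$$
The integrand is nonnegative, by monotonicity. For a large fixed $L$, consider the event that $|\xi'|\le\sqrt\varepsilon$ and $L\sqrt\varepsilon\le|\xi|\le2L\sqrt\varepsilon$. It has fixed positive probability, and on it Theorem 4.1 gives $\kappa(\xi)-\kappa(\xi')\ge c\,\varepsilon^{\gamma/2-1}$. ∎

**Remark 5.1.** On a circle, the leading bias is a common factor on all eigenvalues. In general, no rescaling removes it. Take the product of a nonconvex polygon and a square, with $G=SO(2)\times SO(2)$. The kernel factorizes, so Proposition 5.1 applies to each factor. The ratio of two eigenvalues from different factors then has error of order $\varepsilon^{\pi/(2\omega-\pi)}$.

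## 6. Conclusion

For rotating shapes, the regularity of $W_2^2$ near the diagonal is decided by the boundary. The fourth-order assumption of [25] holds for all planar convex shapes, but it fails for every nonconvex polygon and for some $C^{1,1/2}$ shapes. Any theory that covers all Lipschitz shapes is limited to the exponents $8/3$ and $5/2$.

Our upper bounds concern rigid rotations and uniform sampling, and our statistical lower bound concerns the Gaussian graph Laplacian rather than all estimators. It remains open whether the same exponents hold for nonrigid deformations, and whether Theorem 3.2 extends to $N\ge3$.

## Appendix A. Proof of Lemma 4.1

Let $T=\{0<|z|<r_0,\ 0<\arg z<\omega\}$. Suppose that $\tilde\psi\ge0$ is continuous on $\overline T$, solves $-\Delta\tilde\psi=2$, and vanishes on both sides of $T$. Then $\Psi(w)=\tilde\psi(w^{1/\lambda})$ is defined on a half-disc, vanishes on its diameter, and solves
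$$-\Delta\Psi=2\lambda^{-2}|w|^{2/\lambda-2}.$$
The right side is Hölder continuous because $\lambda<1$. By Schauder estimates and Hopf's lemma, $\Psi=c_0\operatorname{Im}w+O(|w|^2)$ with $c_0>0$. Taking $\tilde\psi=\psi$ at a vertex of angle $\omega$ gives the stated expansion.

At any other vertex $v$, enclose the sector $\Omega\cap B(v,r_0)$ in a copy of $T$ with vertex $v$. Let $\tilde\psi$ solve $-\Delta\tilde\psi=2$ there, with boundary values given by the zero extension of $\psi$. The maximum principle and the previous paragraph give $\psi\le\tilde\psi\le C|x-v|^\lambda$.

Thus $0\le\psi\le Cr^\lambda$ throughout $\Omega$. The derivative bounds follow from rescaled Schauder estimates on $\Omega\cap B(x,cr(x))$, where the boundary of $\Omega$ is flat or absent. ∎

## Appendix B. Proof of Lemma 4.2

Parametrize $\Sigma$ by $(1,s,\tau z)/|(1,s,\tau z)|$, where $|s|<1$ and $|z|<\eta+|s|$. Up to absolute constants,
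$$d\nu\asymp ds\,dz,\qquad|\nabla f|^2\asymp f_s^2+\tau^{-2}f_z^2.$$
In particular, the Poincaré constant of $\Sigma$ is at most some $C_\eta$ that does not depend on $\tau$. All norms below are in $L^2(\nu)$.

Let $w\in H^1(\Sigma)$ be the mean-zero function whose gradient is the orthogonal projection of $A_0\theta$ onto gradients. Then
$$\|\nabla w\|\le1,\qquad a_k(A_0)=\Lambda_k\int w\Phi_k\,d\nu.$$
The longitude $\phi=\arctan s$ has mean zero, and $\nabla\phi=A_0\theta/(1-\theta_3^2)$. Since $|\theta_3|\le2\tau$ on $\Sigma$, we have $\|\nabla(w-\phi)\|\le\|A_0\theta-\nabla\phi\|\le C\tau^2$. Hence $\|w-\phi\|\le C_\eta\tau^2$.

Now take the test function
$$\chi=\operatorname{sgn}(s)\,\frac{\log(1+|s|/\eta)}{\log(1+1/\eta)}.$$
By concavity, $|\chi|\ge|s|$, so $\int\phi\chi\,d\nu\ge c_2$ for an absolute constant $c_2>0$. Also, with $C$ absolute,
$$\|\nabla\chi\|^2\le\frac C{\log^2(1+1/\eta)}\int_0^1\frac{ds}{\eta+s}=\frac C{\log(1+1/\eta)}.$$
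Choose $\eta$ so that $\|\nabla\chi\|<c_2\Lambda_*/2$. Then choose $\tau$ so that $\|w-\phi\|<c_2/2$. Since $|\chi|\le1$, this gives $\int w\chi\,d\nu>c_2/2$.

Suppose that $a_k(A_0)=0$ whenever $0<\Lambda_k<\Lambda_*$. Then $w$ is orthogonal to every eigenfunction with eigenvalue below $\Lambda_*$. Expanding in eigenfunctions and applying the Cauchy–Schwarz inequality, we find
$$\left|\int w\chi\,d\nu\right|\le\Lambda_*^{-1}\|\nabla w\|\,\|\nabla\chi\|<c_2/2,$$
a contradiction. ∎
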